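\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\iu}{\mathrm{i}}

\title{Gaussian Kernel Methods are Subquadratic on Every Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features are meant to free kernel methods from their quadratic cost. On general high-dimensional data they have not done so. Optimal sampling gives every representation the same variance, and at that variance a regression problem on $n$ points can need about $n$ features.

We show that this limits the number of features but not the running time. We construct a feature approximation whose mean squared error is about $1/k^2$ and whose cost per point is about $dk^{1.38}$. For any $n$ points in $\R^d$ and any bandwidth, it solves Gaussian kernel ridge regression in time $O(dn^{1.63})$, at fixed accuracy and regularization. It also multiplies the kernel matrix by any vector $y$, with error $\epsilon\|y\|_2$, in time $O(dn^{1.79})$. Nothing is assumed about the rank, spectrum or sparsity of the matrix.
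\end{abstract}

\section{Introduction}

Most of the time spent on a kernel method goes into two operations. Given points $x_1,\dots,x_n\in\R^d$ and labels $y\in\R^n$, consider the Gaussian kernel matrix
\begin{equation*}
K_{ij}=e^{-\|x_i-x_j\|^2/2},
\end{equation*}
with the bandwidth absorbed into the points. Evaluating the kernel estimator means computing $Ky$. Fitting ridge regression, or a Gaussian process with noise variance $\lambda$, means computing $(K+\lambda I)^{-1}y$. Both involve a matrix with $n^2$ entries.

Rahimi and Recht \cite{rr} proposed to avoid this matrix by writing it as an expectation,
\begin{equation*}
K=\E_{\omega\sim N(0,I)}\left[\phi_\omega\phi_\omega^*\right],\qquad \phi_\omega=\big(e^{\iu\langle\omega,x_j\rangle}\big)_{j=1}^n,
\end{equation*}
and keeping only a few samples. For regression, the usual measure of success is the following \cite{avron}.

\begin{defn}
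Write $B\approx_\epsilon A$ if $(1-\epsilon)A\preceq B\preceq(1+\epsilon)A$. A matrix $\hat K$ is a \emph{spectral approximation} of $K$, with accuracy $\epsilon$ and regularization $\lambda$, if $\hat K+\lambda I\approx_\epsilon K+\lambda I$.
\end{defn}

Random Fourier features achieve this with about $n/\lambda$ samples, which is quadratic time again when $\lambda$ is constant. A better representation does not help. Sernau, Bonacina and Saurous \cite{sbs} proved that under optimal importance sampling every representation has the same average variance, which here is $1-\E K_{ij}^2$. Nor does any other explicit feature matrix. If the points are far apart, $\lambda=1$ and $\epsilon<1/2$, every spectral approximation has rank $n$.

We get around this by never writing the features down. We compute about $k$ numbers per point and coordinate, and use their pairwise products as features. Products can be summed over a dataset by fast matrix multiplication. Our main result, Theorem \ref{main}, chooses the numbers so that their products are as accurate as $k^2$ independent features. It has three consequences, each valid for every dataset.
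\begin{itemize}
\item All entries of $Ky$ can be found to within $\epsilon\|y\|_1$ in time $\tO(dn\,\epsilon^{-0.82})$.
\item For fixed $\epsilon$, a vector $z$ with $\|z-Ky\|_2\le\epsilon\|y\|_2$ can be found in time $O(dn^{1.79})$.
\item For fixed $\epsilon$ and $\lambda$, an operator $Z\approx_\epsilon(K+\lambda I)^{-1}$ can be built and applied in time $O(dn^{1.63})$.
\end{itemize}
The last two bounds are subquadratic for $d$ up to $n^{0.2}$. All three extend to Mat\'ern and other radial kernels.

Earlier subquadratic algorithms need the instance to be easy in some respect. Series expansions need a small dimension, or a logarithmic dimension and a small radius \cite{fgt,aa,as}. Nystr\"om methods and sketches need a small statistical dimension $s_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$ \cite{mm,ahle}. Indeed, an algorithm that sees a general kernel only through its entries must read $\Omega(ns_\lambda)$ of them \cite{fwy}, and $s_\lambda$ can be of order $n$. Hashing handles nonnegative vectors, up to relative error \cite{ckns,bimw}. The closest result is that of Indyk, Kapralov, Sheth and Wagner \cite{iksw}, who obtain our second guarantee in time $\tO(dn^{1.89})$ when the entries of $K$ sum to $O(n)$. We remove that assumption and lower the exponent. For the first guarantee, random features cost $\epsilon^{-2}$ per point and coresets cost $\epsilon^{-1}$ \cite{pt}, up to factors of $d$ that recent work reduces \cite{wagner,msw}. We know of no earlier subquadratic algorithm for the second or third task on arbitrary data.

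Several of our tools are borrowed. Summing product features by matrix multiplication appears in polynomial evaluation \cite{nz} and in correlation search \cite{valiant,kkk}, where Karppa, Kaski and Kohonen use the Cartesian product of two samples. Compressing a product kernel a few factors at a time appears in \cite{skip,ahle}. The new step is to keep what each compression discards, and to observe that this residual can be sampled with very little variance.

Throughout, time counts exact arithmetic operations, evaluations of elementary functions, and draws of uniform or Gaussian variables. We do not analyze rounding errors. The parameters $d$, $k$, $1/\epsilon$ and $1/\lambda$ are at most polynomial in $n$, and $\tO$ hides powers of $\log n$. High probability means $1-n^{-c}$ for any constant $c$ fixed in advance.

\section{Products of feature maps}

Say that an $n\times n$ matrix has \emph{width} $k$ if it is stored as $PQ^*$, where $P$ and $Q$ have at most $k$ columns. The entrywise product $A\circ B$ of two such matrices has width $k^2$, since we can take tensor products of the rows of their factors. It can nonetheless be applied in much less than $nk^2$ time.

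\begin{defn}
A pair $b,\theta\ge1$ is \emph{admissible} if matrix products of shapes $k^b\times k\times k$ and $k\times k^b\times k$ take time $O(k^{b+\theta})$. For a fixed admissible pair, set
\begin{equation*}
T(k)=(n+k^b)\,k^\theta.
\end{equation*}
\end{defn}

By cutting into blocks, products of shapes $n\times k\times k$ and $k\times n\times k$ take time $O(T(k))$. The pairs
\begin{equation*}
(b,\theta)=(1,\,1.372),\qquad(1.5,\,1.297),\qquad(2,\,1.252)
\end{equation*}
are admissible \cite{vxxz}, and $\theta$ can be taken arbitrarily close to $1$ by making $b$ large \cite{lr}.

\begin{lem}\label{fast}
If $A$ and $B$ have width $k$, then $(A\circ B)y$ can be computed in time $O(T(k))$.
\end{lem}
\begin{proof}
Let $A=PQ^*$ and $B=UV^*$. Compute the $k\times k$ matrix $M=Q^*\operatorname{diag}(y)\overline{V}$, and then $PM$. Entry $i$ of the answer is $\sum_a(PM)_{ia}U_{ia}$.
\end{proof}

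It is tempting to stop here. A Gaussian kernel is a product $K_1\circ K_2$ of two wider Gaussians, and we could estimate each with $k$ features. But if their errors are $E_1$ and $E_2$, the product has error
\begin{equation*}
E_1\circ K_2+K_1\circ E_2+E_1\circ E_2.
\end{equation*}
Only the last term has entries of size $1/k$. The other two are still of size $1/\sqrt{k}$.

We will remove them by splitting the kernel into many factors, each narrow enough to be handled exactly. Random periods make this possible no matter how spread out the data is.

\begin{lem}\label{factor}
For $\eta\in(0,1/2)$ there is an $\ell=O(\log(d/\eta))$ with the following property. We can draw $p=d\ell$ symmetric distributions $\Omega_1,\dots,\Omega_p$, each supported on $r=16\ell+1$ points of a coordinate axis, such that for each fixed $u\in\R^d$, with probability at least $1-\eta$,
\begin{equation*}
\Big|\,e^{-\|u\|^2/2}-\prod_{t=1}^p\,\E_{\omega\sim\Omega_t}e^{\iu\langle\omega,u\rangle}\Big|\le\eta.
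\end{equation*}
\end{lem}
\begin{proof}
Start with $d=1$. Draw $f$ uniformly from $[f_0,2f_0]$, where $f_0=1/(32\sqrt\ell)$. Poisson summation gives
\begin{equation*}
\sum_{m\in\mathbb{Z}}e^{-(v-m/f)^2/2}=\sum_{m\in\mathbb{Z}}c_m\,e^{2\pi\iu mfv},\qquad c_m=\sqrt{2\pi}\,f\,e^{-2\pi^2f^2m^2}.
\end{equation*}
Let $\delta(v)$ be the distance from $v$ to the nearest multiple of $1/f$. Since $1/f\ge16\sqrt\ell$, the left side is $e^{-\delta(v)^2/2}+O(e^{-\ell})$. On the right, comparison with an integral gives
\begin{equation*}
\sum_{|m|>8\ell}c_m\le\Pr\big[|N(0,1)|>\tfrac{\pi}{2}\sqrt\ell\,\big]\le2e^{-\ell}.
\end{equation*}
Setting $v=0$ shows that the remaining coefficients sum to $1+O(e^{-\ell})$. Let $\Omega$ put mass proportional to $c_m$ at $2\pi mf/\sqrt\ell$, for $|m|\le8\ell$. Its characteristic function satisfies $|g|\le1$ and
\begin{equation*}
g(u)=e^{-\delta(u/\sqrt\ell)^2/2}+O(e^{-\ell}).
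\end{equation*}

Now multiply $\ell$ independent copies of $g$. If $|u|\le8\ell$, then $\delta(u/\sqrt\ell)=|u|/\sqrt\ell$ for every copy, so the product is $e^{-u^2/2}+O(\ell e^{-\ell})$.

If $|u|>8\ell$, then $f|u|/\sqrt\ell$ is uniform on $[a,2a]$ for some $a>1/4$. The probability that it lies within $1/8$ of an integer is zero when $a<7/16$, and at most $(a+1)/(4a)<5/6$ otherwise. So, except with probability $(5/6)^\ell$, some copy has $\delta\ge1/(8f)\ge2\sqrt\ell$. The product and $e^{-u^2/2}$ are then both $O(e^{-\ell})$.

For general $d$, do this on every axis. All factors have modulus at most one, so the error is $O(d\ell e^{-\ell})$ except with probability $d(5/6)^\ell$. Both are at most $\eta$ for a suitable $\ell=O(\log(d/\eta))$.
\end{proof}

\section{Sampling the residuals}

We will multiply the narrow factors together one at a time. After each multiplication we cut the running product back to width $k$, and set the residual aside. Two facts control this process. The first is the matrix Chernoff bound.

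\begin{lem}\label{chernoff}
Let $X_1,X_2,\dots$ be finitely many independent positive semidefinite $n\times n$ matrices of norm at most $\rho$, and let $H\succeq\lambda I$ be deterministic. For $\epsilon\in(0,1)$, except with probability $2ne^{-\epsilon^2\lambda/(3\rho)}$,
\begin{equation*}
H+\sum_aX_a\;\approx_\epsilon\;H+\sum_a\E X_a.
\end{equation*}
\end{lem}
\begin{proof}
Call the right side $\Sigma$. Cut $H$ into equal deterministic pieces of norm at most $\rho$, and conjugate every summand by $\Sigma^{-1/2}$. The summands now have norm at most $\rho/\lambda$ and their means add up to $I$. The claim is then \cite[Theorem 1.1]{tropp}.
\end{proof}

The second is that cutting back to width $k$ leaves a residual of small norm. This is the standard guarantee for the regularized Nystr\"om method \cite{bach,am}, and we include its short proof.

\begin{lem}\label{split}
Let $B$ be positive semidefinite with diagonal entries at most one. Let $S$ be a list of $k$ independent uniform indices, and set
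\begin{equation*}
L=B_{:,S}\,(B_{S,S}+I)^{-1}B_{S,:},\qquad A=B-L.
\end{equation*}
Then $L$ and $A$ are positive semidefinite, and with high probability $\|A\|=O(n\log n/k)$.
\end{lem}
\begin{proof}
Clearly $L\succeq0$. Write $B=WW^*$ with $W$ square, let $W_S$ consist of the sampled rows, and put $M=W_S^*W_S$. Since $W_S^*(W_SW_S^*+I)^{-1}W_S=I-(M+I)^{-1}$, we have
\begin{equation*}
A=W(M+I)^{-1}W^*\succeq0.
\end{equation*}
The matrix $M$ has mean $(k/n)W^*W$ and is a sum of independent positive semidefinite matrices of norm at most one. Apply Lemma \ref{chernoff} with $\epsilon=1/2$ and $H=hI$, where $h\ge1$ is a large multiple of $\log n$. With high probability,
\begin{equation*}
h(M+I)\succeq M+hI\succeq\frac{k}{2n}W^*W.
\end{equation*}
Hence $\|A\|=\|(M+I)^{-1/2}W^*W(M+I)^{-1/2}\|\le2hn/k$.
\end{proof}

An ordinary Fourier feature contributes a matrix $\phi_\omega\phi_\omega^*$ of norm $n$. Multiplied entrywise by a residual, it contributes a matrix of norm about $n/k$. This is why each of our samples is worth $k$ ordinary ones.

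\begin{thm}\label{main}
For any points $x_1,\dots,x_n\in\R^d$ and any integer $k\ge1$, we can build in time $\tO(d\,T(k))$ a real positive semidefinite matrix $\hat K$, stored implicitly, that can be applied to any vector in time $\tO(d\,T(k))$. The construction has two random phases. The first succeeds with high probability, and then the following hold over the randomness of the second, for a constant $C$.
\begin{enumerate}
\item[(i)] For every $i$,
\begin{equation*}
\frac1n\sum_{j=1}^n\E\big(\hat K_{ij}-K_{ij}\big)^2\le\frac{C\log n}{k^2}.
\end{equation*}
\item[(ii)] If $\epsilon\in(0,1)$ and $k^2\ge Cn\log^2n/(\epsilon^2\lambda)$, then $\hat K+\lambda I\approx_\epsilon K+\lambda I$ with high probability.
\end{enumerate}
\end{thm}
\begin{proof}
It is enough to build a complex Hermitian $\hat K$. Taking its real part does not change its quadratic form on real vectors, and can only reduce its entrywise error. We treat the main case $d\le k$ first.

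\emph{First phase.} Apply Lemma \ref{factor} with $\eta\le k^{-2}$ a sufficiently small inverse power of $n$, and set
\begin{equation*}
G_t=\E_{\omega\sim\Omega_t}\left[\phi_\omega\phi_\omega^*\right],\qquad G_{>t}=G_{t+1}\circ\dots\circ G_p,\qquad G=G_{>0},
\end{equation*}
where $G_{>p}$ is the all-ones matrix. Each $G_t$ is positive semidefinite, with unit diagonal and width $r=O(\log n)$. By a union bound, with high probability every entry of $G-K$ is at most $\eta$ in absolute value.

Let $L_0$ be the all-ones matrix. For $t=1,\dots,p$, use Lemma \ref{split} to write
\begin{equation}\label{step}
L_{t-1}\circ G_t=L_t+A_t.
\end{equation}
The lemma applies at every step. The left side is positive semidefinite by the Schur product theorem, and it has the same diagonal as $L_{t-1}$, so the diagonal of $L_t$ never increases. With high probability every residual satisfies
\begin{equation*}
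\|A_t\|\le\gamma,\qquad\gamma=O(n\log n/k).
\end{equation*}
The first phase succeeds if this bound and the bound on $G-K$ both hold. From now on we condition on a successful outcome.

The diagonals in \eqref{step} telescope. So does \eqref{step} itself, once it is multiplied entrywise by $G_{>t}$. This gives
\begin{equation}\label{telescope}
\sum_{t=1}^p(A_t)_{ii}\le1\qquad\text{and}\qquad G=L_p+\sum_{t=1}^pA_t\circ G_{>t}.
\end{equation}

\emph{Second phase.} If $\omega$ is a sum of independent draws from $\Omega_{t+1},\dots,\Omega_p$, then $\E[\phi_\omega\phi_\omega^*]=G_{>t}$. Draw $k$ such frequencies $\omega_{t1},\dots,\omega_{tk}$ for every $t$, all independently, and define
\begin{equation}\label{estimator}
\hat K=L_p+\sum_{t=1}^pA_t\circ\hat G_{>t},\qquad\hat G_{>t}=\frac1k\sum_{a=1}^k\phi_{\omega_{ta}}\phi_{\omega_{ta}}^*.
\end{equation}
Then $\hat K\succeq0$, and $\E\hat K=G$ by \eqref{telescope}.

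\emph{Variance.} The matrices $\hat G_{>t}$ are independent and their entries have variance at most $1/k$. Using $A_t^2\preceq\gamma A_t$ and \eqref{telescope},
\begin{equation*}
\sum_j\E\big|\hat K_{ij}-G_{ij}\big|^2\le\frac1k\sum_t\sum_j|(A_t)_{ij}|^2=\frac1k\sum_t(A_t^2)_{ii}\le\frac\gamma k\sum_t(A_t)_{ii}\le\frac\gamma k.
\end{equation*}
The bias adds at most $\eta^2$ to the mean squared error of each entry, which proves (i).

\emph{Spectral approximation.} The matrix $D_\omega=\operatorname{diag}(\phi_\omega)$ is unitary, and $A_t\circ\phi_\omega\phi_\omega^*=D_\omega A_tD_\omega^*$. So $\hat K-L_p$ is a sum of independent positive semidefinite matrices of norm at most $\gamma/k=O(n\log n/k^2)$. For $C$ large, Lemma \ref{chernoff} with $H=L_p+\lambda I$ gives $\hat K+\lambda I\approx_{\epsilon/2}G+\lambda I$ with high probability. Also $\|G-K\|\le n/k^2\le\epsilon\lambda/4$, so $G+\lambda I\approx_{\epsilon/4}K+\lambda I$. Together these prove (ii).

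\emph{Running time.} There are $p=\tO(d)$ steps, so it suffices to spend $\tO(T(k))$ on each. The matrix $B=L_{t-1}\circ G_t$ has width $kr$, and its factors take time $O(nkr)$ to form. Its sampled columns $B_{:,S}$ take $r$ products of shape $n\times k\times k$. Inverting the positive definite matrix $B_{S,S}+I$ costs as much as a $k\times k\times k$ product, up to a logarithmic factor \cite{strassen}. One more product gives $L_t$ with width $k$, and hence $A_t=B-L_t$ with width $k(r+1)$.

The $k$ frequencies of a step take time $\tO(dk)$ to draw. Their inner products with the data form a product of shape $n\times d\times k$. Since $d\le k$, both fit in the budget. Finally, $A_t\circ\hat G_{>t}$ is applied to a vector by $r+1$ uses of Lemma \ref{fast}.

\emph{The case $d>k$.} Here we let $\hat K$ be the average of $k^2$ ordinary Fourier samples $\phi_\omega\phi_\omega^*$. Its entries have variance at most $1/k^2$ and its summands have norm $n/k^2$, so (i) and (ii) follow as before. Computing the features takes $k\lceil d/k\rceil=O(d)$ products of shape $n\times k\times k$. Applying $\hat K$ takes time $O(nk^2)$, and $nk^2\le dnk\le d\,T(k)$.
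\end{proof}

This does not contradict \cite{sbs}. Written out in full, \eqref{estimator} has $\tO(dk^2)$ features, so its variance is no better than their number would suggest. What has changed is the price of a feature, which is now polynomially less than one operation per point when $d$ is small relative to $k$.

\section{The dataset does not have to be easy}

We now return to the two operations we began with. For the kernel estimator we can do better than applying $\hat K$ directly. A random sample of the data serves as a control variate, and the two sampling errors multiply.

\begin{corr}\label{sums}
Given $y\in\R^n$ and $\epsilon\in(0,1)$, with high probability we can compute a vector $z$ with $\|z-Ky\|_\infty\le\epsilon\|y\|_1$ in time $\tO(d\,T(k))$, where $k=\epsilon^{-2/(2+\theta)}$. In particular:
\begin{enumerate}
\item[(i)] The time is at most $\tO(dn\,\epsilon^{-0.814})$.
\item[(ii)] For $\delta\ge n^{-o(1)}$, we can achieve $\|z-Ky\|_2\le\delta\|y\|_2$ in time $dn^{1.787+o(1)}$.
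\end{enumerate}
\end{corr}
\begin{proof}
Scale so that $\|y\|_1=1$. Replace each $x_j$ by $1+\lfloor n|y_j|\rfloor$ copies that share its label equally. This at most doubles the number of points, so we may assume that $|y_j|\le2/n$.

Let $s=40Ck^\theta\log n$. If $s\ge n$, computing $Ky$ directly is fast enough. Otherwise let $\tilde y_j$ equal $(n/s)y_j$ with probability $s/n$ and zero otherwise, independently of each other and of $\hat K$. Output
\begin{equation*}
z=K\tilde y+\hat K(y-\tilde y).
\end{equation*}
The first term is computed directly, in time $O(dns)$ with high probability. The second comes from Theorem \ref{main}, with $k$ rounded up. The error is $(\hat K-K)(y-\tilde y)$, and the entries of $y-\tilde y$ are independent with mean zero and variance at most $4/(ns)$. Therefore
\begin{equation*}
\E\big(z_i-(Ky)_i\big)^2\le\frac{4}{ns}\sum_j\E\big(\hat K_{ij}-K_{ij}\big)^2\le\frac{4C\log n}{sk^2}=\frac{\epsilon^2}{10}.
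\end{equation*}
Each entry is accurate with probability at least $9/10$. The entrywise median of $O(\log n)$ independent runs is accurate everywhere with high probability.

For (i), take $(b,\theta)=(1,1.372)$, so that $2\theta/(2+\theta)<0.814$, and compute directly if $k>n$. For (ii), take $\epsilon=\delta/n$, since $\|z-Ky\|_2\le\sqrt n\,\epsilon\|y\|_1\le n\epsilon\|y\|_2$. With $(b,\theta)=(1.5,1.297)$ we have $k^b\le n^{0.91+o(1)}$ and $k^\theta\le n^{0.787+o(1)}$.
\end{proof}

Queries outside the dataset are handled by adding them as points with label zero. Part (i) remains subquadratic in $n$ down to $\epsilon=n^{-1.22}$. When $n$ is a large enough power of $1/\epsilon$, we may take $\theta$ close to one, and the exponent of $1/\epsilon$ approaches $2/3$.

The same bound covers softmax attention. Suppose the queries $q$ and keys $x_j$ have squared norm at most $\beta=O(\log n)$, and the values $v_j$ lie in $[-1,1]$. With $w_j=e^{\|x_j\|^2/2}$,
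\begin{equation*}
\frac{\sum_je^{\langle q,x_j\rangle}v_j}{\sum_je^{\langle q,x_j\rangle}}=\frac{\sum_je^{-\|q-x_j\|^2/2}\,w_jv_j}{\sum_je^{-\|q-x_j\|^2/2}\,w_j},
\end{equation*}
and the last denominator is at least $e^{-2\beta}\|w\|_1$. Computing both sums with accuracy $\epsilon e^{-2\beta}/4$ gives $n$ outputs to within $\epsilon$, in time $\tO\big(dn(e^{2\beta}/\epsilon)^{0.814}\big)$.

Regression presents one more obstacle. The matrix $K+\lambda I$ can have condition number $n/\lambda$, so an iterative solver would apply $\hat K$ about $\sqrt{n/\lambda}$ times and lose everything we gained. Fortunately, approximations with larger $\lambda$ are cheaper, by enough to support recursive preconditioning in the style of Spielman and Teng \cite{st}.

\begin{corr}\label{solve}
Let $\epsilon\in(0,1/2]$ and $\lambda\le n$, and set $k=\epsilon^{-1}\sqrt{n/\lambda}$. In time $d\,T(k)\,n^{o(1)}$ we can build a symmetric linear operator $Z$, which can be applied in the same time, such that with high probability
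\begin{equation*}
Z\approx_\epsilon(K+\lambda I)^{-1}.
\end{equation*}
For $\epsilon,\lambda\ge n^{-o(1)}$, the time is at most $dn^{1.626+o(1)}$.
\end{corr}
\begin{proof}
Let $\kappa=e^{\sqrt{\log n}}$, $\lambda_j=\kappa^j\lambda$ and $\Sigma_j=K+\lambda_jI$. Let $J=O(\sqrt{\log n})$ be the first index with $\lambda_J>n$. For each $j<J$, Theorem \ref{main} with parameter $\tO(k\kappa^{-j/2})$ provides a matrix $\hat\Sigma_j\approx_{\epsilon/4}\Sigma_j$. Because $\theta\ge1$, it can be built and applied in time $\tO(d\,T(k)\,\kappa^{-j/2})$.

We construct symmetric operators with $\frac12\Sigma_j^{-1}\preceq Z_j\preceq2\Sigma_j^{-1}$ by descending induction. Since $\|K\|\le n$, we can start from $Z_J=\lambda_J^{-1}I$. Suppose we have $Z_{j+1}$. As $\Sigma_j\preceq\Sigma_{j+1}\preceq\kappa\Sigma_j$, the eigenvalues of $Z_{j+1}\hat\Sigma_j$ lie in $[1/(4\kappa),4]$. Chebyshev approximation gives a polynomial $P$ of degree less than $N=O(\sqrt\kappa\log n)$ with $|xP(x)-1|\le\epsilon/4$ on this interval. Set
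\begin{equation*}
Z_j=P(Z_{j+1}\hat\Sigma_j)\,Z_{j+1}.
\end{equation*}
This operator is symmetric, and the eigenvalues of $Z_j\hat\Sigma_j$ are within $\epsilon/4$ of one. So $Z_j\approx_{\epsilon/4}\hat\Sigma_j^{-1}$, and hence $Z_j\approx_\epsilon\Sigma_j^{-1}$. This completes the induction, and we take $Z=Z_0$.

Applying $Z_j$ takes at most $N$ applications each of $Z_{j+1}$ and $\hat\Sigma_j$. The time to apply $Z$ is therefore
\begin{equation*}
\sum_{j<J}N^{j+1}\,\tO\big(d\,T(k)\,\kappa^{-j/2}\big)\le d\,T(k)\,\sqrt\kappa\,(\log n)^{O(J)}=d\,T(k)\,n^{o(1)}.
\end{equation*}
For the last claim, take $(b,\theta)=(2,1.252)$ and note that $k\le n^{1/2+o(1)}$.
\end{proof}

To interpret this, write $\Sigma=K+\lambda I$ and $\|v\|_\Sigma^2=v^\top\Sigma v$, and let $\alpha=\Sigma^{-1}y$ be the exact coefficients. Then $\hat\alpha=Zy$ satisfies $\|\hat\alpha-\alpha\|_\Sigma\le\epsilon\|\alpha\|_\Sigma$. The exact fitted values are $K\alpha=y-\lambda\alpha$, and $y-\lambda\hat\alpha$ is within $\epsilon\|y\|_2$ of them. With the pair $(1,1.372)$, the time remains subquadratic in $n$ down to $\lambda=n^{-0.45}$.

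We may want more, namely coefficients that predict well when plugged into the exact kernel. The two corollaries combine to provide them.

\begin{corr}\label{loss}
Let $\mathcal{L}(a)=\|Ka-y\|_2^2+\lambda a^\top Ka$ be the ridge regression loss. For $n^{-o(1)}\le\epsilon\le1$ and $n^{-o(1)}\le\lambda\le n$, in time $dn^{1.787+o(1)}$ we can find $\hat\alpha$ such that with high probability
\begin{equation*}
\|(K+\lambda I)\hat\alpha-y\|_2\le\epsilon\|y\|_2\qquad\text{and}\qquad\mathcal{L}(\hat\alpha)\le(1+\epsilon^2)\min_a\mathcal{L}(a).
\end{equation*}
\end{corr}
\begin{proof}
Write $\|v\|_*^2=v^\top\Sigma^{-1}v$, and take $Z\approx_{1/4}\Sigma^{-1}$. Starting from $r_0=y$, iterate
\begin{equation*}
a_t=Zr_t,\qquad r_{t+1}=r_t-\Sigma a_t+e_t,
\end{equation*}
where $e_t$ is the error made by computing $Ka_t$ with a fresh run of Corollary \ref{sums}. We ask for $\|e_t\|_2\le\epsilon\lambda\|a_t\|_2/8$. Since $\sqrt\lambda\|a_t\|_2\le\|a_t\|_\Sigma\le\frac54\|r_t\|_*$, we have
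\begin{equation*}
\sqrt\lambda\,\|e_t\|_*\le\|e_t\|_2\le\tfrac{\epsilon}{4}\sqrt\lambda\,\|r_t\|_*.
\end{equation*}
Also $\|r_t-\Sigma a_t\|_*\le\frac14\|r_t\|_*$, so $\|r_t\|_*\le2^{-t}\|y\|_*$. After $m=O(\log n)$ steps, $\hat\alpha=\sum_{t<m}a_t$ satisfies
\begin{equation*}
\|y-\Sigma\hat\alpha\|_2=\Big\|r_m-\sum_{t<m}e_t\Big\|_2\le\Big(2^{-m}\sqrt{2n}+\tfrac\epsilon2\sqrt\lambda\Big)\|y\|_*\le\epsilon\sqrt\lambda\,\|y\|_*\le\epsilon\|y\|_2.
\end{equation*}
The minimum of the loss is $\mathcal{L}(\alpha)=\lambda\|y\|_*^2$. With $h=\hat\alpha-\alpha$, the excess loss is $h^\top K\Sigma h\le\|\Sigma h\|_2^2\le\epsilon^2\lambda\|y\|_*^2$.
\end{proof}

Finally, none of this is special to the Gaussian. By Schoenberg's theorem \cite{schoenberg}, every continuous radial kernel that has unit diagonal and is positive definite in all dimensions has the form $\int_0^\infty e^{-t\|x-x'\|^2}d\nu(t)$ for a probability measure $\nu$. This includes the Mat\'ern, exponential and rational quadratic kernels.

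\begin{corr}\label{radial}
Suppose the nonzero distances between the points lie in $[1/\Delta,\Delta]$, with $\Delta$ polynomial in $n$. Then Theorem \ref{main} and Corollaries \ref{sums}--\ref{loss} hold for every such kernel, given a quadrature rule with $O(\log^2n)$ nodes that depends only on $\nu$, $\Delta$ and the accuracy.
\end{corr}
\begin{proof}
Let $\eta$ be a small inverse power of $n$. Move all mass of $\nu$ outside $[\eta/\Delta^2,\,\Delta^2\log(1/\eta)]$ to the nearer endpoint. This changes each entry of the kernel matrix by at most $\eta$. Partition the remaining range into $O(\log n)$ pieces, each inside an interval $[\tau/2,\tau]$. For $t$ in such a piece and any $u\ge0$,
\begin{equation*}
e^{-tu}=\sum_{m\ge0}(1-t/\tau)^m\,e^{-\tau u}\frac{(\tau u)^m}{m!},
\end{equation*}
and the terms with $m\ge N=\lceil\log_2(1/\eta)\rceil$ add up to at most $\eta$. Gaussian quadrature replaces $\nu$ on the piece by at most $N$ positive atoms with the same moments of degree less than $N$. So the kernel matrix is within $3\eta$, entrywise, of a convex combination of $O(\log^2n)$ Gaussian kernel matrices.

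Take the same convex combination of their approximations. Part (i) of Theorem \ref{main} survives by convexity and part (ii) by adding the inequalities, with the error $3\eta$ absorbed as before. Apart from that theorem, the corollaries use only that $K$ is positive semidefinite with unit diagonal and that its entries can be evaluated.
\end{proof}

The exponents above rely on the best known matrix multiplication algorithms, but the conclusion does not. Strassen's algorithm \cite{strassen} makes $(1,1.808)$ admissible, which already gives $dn^{1.91}$ for regression and $dn^{1.95}$ for multiplication. If square matrix multiplication has exponent two, the exponents become $3/2$ and $5/3$. We do not know whether these are optimal. Some loss of precision is probably unavoidable, since subquadratic kernel sums with only a logarithmic dependence on $1/\epsilon$ would refute the strong exponential time hypothesis \cite{bis,acss}. At any fixed precision, however, quadratic time is never necessary in moderate dimension.

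\end{document}
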